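\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Convergence Proof for Equivariant Regularization by Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Convergence Proof for ERED}
\institute{}
\maketitle

\begin{abstract}
Equivariant Regularization by Denoising (ERED), due to Renaud, Leclaire and Papadakis, restores an image by a stochastic gradient descent, which is biased when the denoiser is inexact. Its convergence was deduced from a theorem of Tadi\'c and Doucet, which in turn rests on Yomdin's quantitative Sard theorem. We give a direct proof from the convergence of $L^2$-bounded martingales, the area formula and B\'ezout's inequality. It yields convergence to the critical set for the exact denoiser, and an asymptotic gradient norm $O(\eta^{1/2})$ for an asymptotic bias $\eta$. The oscillation of the objective is $O(\eta^q)$ for every $q<1$. The original statement has $q=1$ in this last bound, and we show by an example that this endpoint is false under its hypotheses.
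\end{abstract}

\section{Introduction}

A degraded image is often restored by minimizing the sum of a data term and a regularizer. In Regularization by Denoising~\cite{red}, a denoiser supplies the gradient of the regularizer. The ERED algorithm of Renaud, Leclaire and Papadakis~\cite{ered} transforms the image at random before each call to the denoiser, and so becomes a stochastic gradient descent on a nonconvex objective $F$. The main result of~\cite{ered} describes its bounded trajectories, for the exact denoiser (Proposition~2 there) and for an inexact one (Proposition~3 there). Both statements reappear in~\cite{ered2}.

\textbf{The existing proof}
The argument of~\cite{ered} checks the hypotheses of~\cite[Theorem~2.1(ii)]{td}. Most of the work is thus in that theorem, whose proof follows the iterates over time windows and imports Yomdin's bound on near-critical values~\cite{yomdin}, itself obtained by semi-algebraic geometry. For an $n$ times differentiable objective on $\R^d$, $n>d$, it bounds the gradient by $O(\eta^{q/2})$ and the oscillation of $F$ by $O(\eta^{q})$, where $\eta$ is the bias and $q=\frac{n-d}{n-1}<1$. It therefore stops short of the exponents $\frac12$ and $1$ stated in~\cite{ered}.

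\textbf{Direct analyses of gradient methods}
Without bias, Sard-type results are known to be unnecessary~\cite{bottou,bt}. Hurault~\cite{hurault} recently gave such an analysis of annealed ERED, for orthogonal transformations and conservative denoisers. We take from Bottou~\cite{bottou} the idea of treating $\|\nabla F\|^2$ in the same way as $F$. Our Lemma~\ref{lem:level} is a discrete form of the classical argument that a Lyapunov function cannot climb through a regular level~\cite{bhs}. With bias, that argument is applied to $F$ itself in~\cite{td,blmp}.

\textbf{Near-critical values}
Lemma~\ref{lem:sard} is the part of Yomdin's theorem that we need, and its reduction to polynomials is his. For polynomials, D'Acunto and Kurdyka~\cite{dk} bound the length of the curve on which the gradient is smallest along each level set. Tang and Li~\cite[Appendix~A.3]{tl} combine minimization on polynomial fibers with the area formula. Our proof is in this spirit, but it minimizes without constraints and integrates over a parameter, so it requires no curve selection, stratification or genericity argument.

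\textbf{Contributions}
\textbf{(1)} All the probability is confined to one short lemma, from which the unbiased case follows in a few lines (Proposition~\ref{prop:unbiased}).
\textbf{(2)} Both biased estimates come from one statement about cluster points, applied to explicit test functions, with no time windows (Proposition~\ref{prop:biased}). This reaches the exponent $\frac12$ for the gradient.
\textbf{(3)} The bound on near-critical values is proved here, by expanding one Jacobian determinant.
\textbf{(4)} We show that our range $q<1$ for the oscillation cannot be enlarged (Proposition~\ref{prop:example}).

\section{Background on Equivariant Regularization by Denoising}

\noindent\emph{Notations}
We write $\|\cdot\|$ for Euclidean and operator norms, $|E|$ for the Lebesgue measure of a set $E$, and $J_g$ for the Jacobian matrix of a map $g$. Smooth means $\mathcal C^\infty$, and all maps are measurable.
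\medskip

Fix $\lambda,\sigma>0$, a data term $f$ and a prior $p$ on $\R^d$. Let $p_\sigma$ be the convolution of $p$ with the centered Gaussian density of covariance $\sigma^2I_d$. By Tweedie's formula, the exact (minimum mean square error) denoiser is $D^*_\sigma(x)=x+\sigma^2\nabla\log p_\sigma(x)$. Let $G\sim\pi$ be a random element of a set $\mathcal G$ of differentiable maps $\R^d\to\R^d$. The objective, denoted $\mathcal F_\sigma^\pi$ in~\cite{ered}, is
\[
F=f+\lambda r_\sigma^\pi,\qquad r^\pi_\sigma(x)=-\E\log p_\sigma(G(x)).
\]
Given a denoiser $D_\sigma$, a starting point $x_0$, step sizes $\delta_k>0$ and independent copies $G_k$ of $G$, ERED is the recursion
\begin{equation}\label{eq:ered}
\begin{aligned}
x_{k+1}&=x_k-\delta_kU(x_k,G_k),\\
U(x,g)&=\nabla f(x)+\frac{\lambda}{\sigma^2}J_g^T(x)\bigl(g(x)-D_\sigma(g(x))\bigr).
\end{aligned}
\end{equation}

The proofs in~\cite{ered} take $r_\sigma^\pi$ to be smooth, with a gradient computed under the expectation. We keep this convention throughout. (Appendix~\ref{app:smooth} checks it for affine transformations, which include all the examples of~\cite{ered}.) The mean direction $h(x)=\E\,U(x,G)$ is then
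\begin{equation}\label{eq:bias}
h=\nabla F+b,\qquad b(x)=\frac{\lambda}{\sigma^2}\,\E\bigl[J_G^T(x)\,(D^*_\sigma-D_\sigma)(G(x))\bigr].
\end{equation}

\section{Analysis of the ERED algorithm}

\subsection{Unbiased convergence analysis}

We begin with $D_\sigma=D^*_\sigma$, for which $b=0$. The assumptions are those of~\cite{ered}, with the same numbers.

\begin{assumption}\label{a1}
\textbf{(a)} $\sum_k\delta_k=\infty$ and $\sum_k\delta_k^2<\infty$.
\textbf{(b)} $f$ is smooth.
\textbf{(c)} For some constants $B,\beta,n_1$, we have $\|\nabla\log p_\sigma(x)\|\le B\sigma^\beta(1+\|x\|^{n_1})$ for all $x$ and $\sigma$.
\end{assumption}

\begin{assumption}\label{a2}
\textbf{(a)} $\sup_{x}\E\|J_G(x)\|^{2+\epsilon}<\infty$ for some $\epsilon>0$.
\textbf{(b)} For each $m\in\mathbb N$, the function $x\mapsto\E\|G(x)\|^m$ is bounded on compact sets.
\end{assumption}

Assumption~\ref{a1}(c) serves only to give $D^*_\sigma$ polynomial growth. Fix a compact set $\K\subset\R^d$. Let $\Lambda_\K$ be the event that $x_k\in\K$ for all $k$, and let $\mathbf S_\sigma=\{\nabla F=0\}$.

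\begin{proposition}\label{prop:unbiased}
Suppose that Assumptions~\ref{a1}--\ref{a2} hold and that $D_\sigma=D_\sigma^*$. Almost surely on $\Lambda_\K$,
\[
d(x_k,\mathbf S_\sigma)\to0,\qquad\|\nabla F(x_k)\|\to0,
\]
and $F(x_k)$ has a limit, which belongs to $F(\mathbf S_\sigma)$.
\end{proposition}

\begin{proof}
We use the following chain rule, proved in Appendix~\ref{app:chain}.

\begin{lemma}\label{lem:chain}
Suppose that Assumptions~\ref{a1}--\ref{a2} hold and that $D_\sigma$ has polynomial growth. Then $h$ is bounded on $\K$, and for each smooth $\varphi:\R^d\to\R$ the sequence
\begin{equation}\label{eq:chain}
\varphi(x_n)+\sum_{k<n}\delta_k\ip{\nabla\varphi(x_k)}{h(x_k)}
\end{equation}
has a finite limit almost surely on $\Lambda_\K$.
\end{lemma}

Here $h=\nabla F$. Take $\varphi=F$. Since $F$ is bounded on $\K$, we get
\begin{equation}\label{eq:sum}
\sum_k\delta_k\|\nabla F(x_k)\|^2<\infty,
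\end{equation}
and hence $F(x_n)$ converges. Next take $\varphi=\|\nabla F\|^2$. On $\K$,
\[
\ip{\nabla\varphi}{h}=2\ip{\nabla^2F\,\nabla F}{\nabla F}=O(\|\nabla F\|^2),
\]
so the series in~\eqref{eq:chain} converges by~\eqref{eq:sum}. Thus $\|\nabla F(x_n)\|^2$ converges, and its limit is $0$ by~\eqref{eq:sum} and $\sum_k\delta_k=\infty$. All cluster points of $(x_k)$ therefore lie in $\mathbf S_\sigma$. As $\K$ is compact, this gives $d(x_k,\mathbf S_\sigma)\to0$ and $\lim F(x_k)\in F(\mathbf S_\sigma)$.\qed
\end{proof}

\subsection{Biased convergence analysis}

For a general denoiser, define the asymptotic bias and the oscillation by
\[
\eta=\limsup_{k\to\infty}\|b(x_k)\|,\qquad
\Delta=\limsup_{k\to\infty}F(x_k)-\liminf_{k\to\infty}F(x_k).
\]
In~\cite{ered}, $b(x_k)$ is written $\E(\xi_k)$, with $\xi_k=U(x_k,G_k)-\nabla F(x_k)$. The expectation is over $G_k$ given $x_k$, as the martingale argument there requires.

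\begin{assumption}\label{a3}
For some constants $C,n_2$, we have $\|D_\sigma(x)\|\le C(1+\|x\|^{n_2})$ for all $x$.
\end{assumption}

\begin{assumption}\label{a4}
For each compact $\K$, the points $g(x)$ with $g\in\mathcal G$ and $x\in\K$ lie in some closed ball $\mathbf L=\mathcal B(0,C_\K)$.
\end{assumption}

Assumption~\ref{a3} makes Lemma~\ref{lem:chain} available. Assumption~\ref{a4} is used only for~\eqref{eq:eta}.

\begin{proposition}\label{prop:biased}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold, and let $0<q<1$. Almost surely on $\Lambda_\K$,
\begin{align}
\limsup_{k\to\infty}\|\nabla F(x_k)\|&\le M_\K\,\eta^{1/2},\label{eq:grad}\\
\Delta&\le M_{\K,q}\,\eta^{q},\label{eq:osc}
\end{align}
where $M_\K$ depends only on $(F,\K)$ and $M_{\K,q}$ only on $(F,\K,q)$. If Assumption~\ref{a4} also holds, then on $\Lambda_\K$
\begin{equation}\label{eq:eta}
\eta\le\frac{\lambda}{\sigma^2}\,\sup_{x\in\K}\E\|J_G(x)\|\;\|D_\sigma-D_\sigma^*\|_{\infty,\mathbf L}.
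\end{equation}
\end{proposition}

\begin{proof}
Inequality~\eqref{eq:eta} follows by taking norms in~\eqref{eq:bias}. Let $\Omega\subset\K$ be the set of cluster points of $(x_k)$. We need two lemmas, proved in Appendices~\ref{app:level} and~\ref{app:sard}.

\begin{lemma}\label{lem:level}
Under Assumptions~\ref{a1}--\ref{a3}, almost surely on $\Lambda_\K$, the following holds for all smooth $H:\R^d\to\R$ at once. For each $t\in[\liminf H(x_k),\limsup H(x_k)]$ there is $z\in\Omega$ with
\begin{equation}\label{eq:level}
H(z)=t\qquad\text{and}\qquad\ip{\nabla H(z)}{\nabla F(z)}\le\eta\,\|\nabla H(z)\|.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:sard}
Let $V_\varepsilon=\{F(x):x\in\K,\ \|\nabla F(x)\|\le\varepsilon\}$ and $0<q<1$. There is a constant $M_{\K,q}$ such that $|V_\varepsilon|\le M_{\K,q}\,\varepsilon^q$ for all $\varepsilon\ge0$.
\end{lemma}

\emph{The oscillation.} Lemma~\ref{lem:level} with $H=F$ shows that $V_\eta$ contains an interval of length $\Delta$. Lemma~\ref{lem:sard} then gives~\eqref{eq:osc}.

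\emph{The gradient.} Multiplying $F$ and $\eta$ by the same positive number preserves Lemma~\ref{lem:level} and changes only the constants in~\eqref{eq:grad}--\eqref{eq:osc}. So we may suppose that $v=\nabla F$, $A=\nabla^2F$ and $\nabla^3F$ have norm at most $\frac14$ on $\K$. The left side of~\eqref{eq:grad} is $\gamma=\max_\Omega\|v\|$. There is nothing to prove unless $\eta<\gamma^2$, and in that case $\eta<1$. Put $\alpha=\gamma^{-1/3}\ge1$ and
\[
H_\pm=F\pm\alpha\|v\|^2+\alpha^2\ip{Av}{v}.
\]
The difference of these functions measures the gradient, and their last term is there to complete a square. We have
\[
\nabla H_\pm=v\pm2\alpha Av+2\alpha^2A^2v+\alpha^2\nabla^3F[v,v,\cdot].
\]
On $\Omega$, where $\alpha^2\|v\|\le1$, this gives $\|\nabla H_\pm\|\le2\alpha^2\|v\|$ and
\[
\ip{\nabla H_\pm}{v}=\tfrac12\|v\|^2+\tfrac12\|v\pm2\alpha Av\|^2+\alpha^2\nabla^3F[v,v,v]\ge\tfrac14\|v\|^2.
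\]
Choose $x\in\Omega$ with $\|v(x)\|=\gamma$, and let $z_\pm\in\Omega$ be given by Lemma~\ref{lem:level} for $H_\pm$ and $t=H_\pm(x)$. By~\eqref{eq:level} and the last two bounds, $\|v(z_\pm)\|\le8\alpha^2\eta$. Hence
\[
|H_\pm(z_\pm)-F(z_\pm)|\le2\alpha^2\|v(z_\pm)\|^2\le128\,\eta^2/\gamma^2\le128\,\eta .
\]
Since $F(z_+)-F(z_-)\le\Delta$, inequality~\eqref{eq:osc} with $q=\frac56$ yields
\[
2\gamma^{5/3}=H_+(x)-H_-(x)=H_+(z_+)-H_-(z_-)\le\Delta+256\,\eta\le(M_{\K,5/6}+256)\,\eta^{5/6}.
\]
Raising this to the power $\frac35$ proves~\eqref{eq:grad}.\qed
\end{proof}

\subsection{Endpoint analysis: the exponent $q=1$}

One assertion of~\cite[Proposition~3]{ered} remains, namely $\Delta\le M_\K\eta$. If $\eta$ is read as a deterministic bound on the asymptotic bias, and the constant may depend on it, this follows from~\eqref{eq:osc}: take $M_{\K,q}\,\eta^{q-1}$ if $\eta>0$, and any constant if $\eta=0$. For the actual bias of the trajectory it is false, even if the constant may depend on the denoiser and on $x_0$.

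\begin{proposition}\label{prop:example}
There are an instance of~\eqref{eq:ered} satisfying Assumptions~\ref{a1}--\ref{a4}, with $F$ smooth, and a compact set $\K$, such that $\mathbb P(\Lambda_\K)=1$ and $\mathbb P(\Delta>M\eta)>0$ for every $M>0$.
\end{proposition}

\begin{proof}
We build long, almost flat paths and let the bias move the iterates along them. For $n\ge1$, put
\[
\phi_n(u,w)=u+\frac{2w\cos nu}{n}-\frac{\sin2nu}{2n},
\]
so that $\nabla\phi_n=\bigl(2(\sin nu-w)\sin nu,\ \tfrac2n\cos nu\bigr)$. Let $\chi_n$ be smooth functions on $\R$ with disjoint supports and $\chi_n=1$ near $1/n$. On $\R^4$, set
\[
F(u,w,s,\theta)=\sum_{n\ge1}a_n\,\chi_n(s)\,\phi_n(u,w),
\]
where $a_n\in(0,1]$ is so small that the $n$th term has $\mathcal C^n$ norm at most $2^{-n}$ on the ball $\mathcal B(0,n)$. Then $F$ is smooth. On the arc $\Gamma_n=\{(u,\sin nu,1/n,0):0\le u\le1\}$ we have $\|\nabla F\|\le2a_n/n$. The values of $F$ at its two ends differ by $a_n(1+\frac{\sin2n}{2n})\ge a_n/2$.

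Take any step sizes satisfying Assumption~\ref{a1}(a). Since $\sum_k\delta_k=\infty$, we can walk back and forth along $\Gamma_n$ through pairwise distinct points $z^n_1,z^n_2,\dots$ that accumulate at both ends and satisfy $\|z^n_{k+1}-z^n_k\|\le\delta_ka_n/n$.

Let $\lambda=\sigma=1$, let $p$ be the standard Gaussian, and let $G$ be the translation $g_j(x)=x+(0,0,0,1/j)$ with probability $2^{-j}$, $j\ge1$. Then $r^\pi_\sigma$ is quadratic, and we set $f=F-r_\sigma^\pi$. For $x$ in the hyperplane $\theta=0$, the point $g_j(x)$ determines both $x$ and $j$. We can therefore define $D_\sigma$ at the points $g_j(0)$ and $g_j(z_k^n)$ by requiring
\[
U(0,g_j)=-z^j_1/\delta_0,\qquad U(z^n_k,g_j)=(z^n_k-z^n_{k+1})/\delta_k\qquad(j,k,n\ge1),
\]
and set $D_\sigma=0$ elsewhere. This denoiser is bounded and Borel, and Assumptions~\ref{a1}--\ref{a4} hold.

Start from $x_0=0$. On the event $G_0=g_n$, of probability $2^{-n}$, we have $x_k=z_k^n$ for all $k\ge1$. Thus the iterates stay in $\K=[-1,1]^4$, and on this event $\eta\le3a_n/n$ while $\Delta\ge a_n/2$. It suffices to take $n>6M$.\qed
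\end{proof}

\begin{remark}
The endpoint does hold when $F$ is real-analytic, for instance for quadratic $f$ and finitely many affine transformations; compare~\cite[Theorem~2.1(iii)]{td}. By the gradient inequality of {\L}ojasiewicz~\cite{loj}, each point $c$ then has a neighborhood on which $|F-F(c)|\le C_c\|\nabla F\|$. Finitely many of these cover $\K$, so $|V_\varepsilon|=O(\varepsilon)$, and $\Delta\le|V_\eta|$ gives~\eqref{eq:osc} with $q=1$.
\end{remark}

\section{Conclusion}

The convergence of ERED can be read off from a few test functions: $F$ and $\|\nabla F\|^2$ for the exact denoiser (Proposition~\ref{prop:unbiased}), and $F$ and $H_\pm$ for an inexact one (Proposition~\ref{prop:biased}). This establishes every assertion of~\cite[Propositions~2--3]{ered} except the linear bound on the oscillation. That bound fails in general (Proposition~\ref{prop:example}), and it holds with every exponent below one.

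\appendix

\section{Technical proofs}

\subsection{Classical results}

Besides calculus, Propositions~\ref{prop:unbiased} and~\ref{prop:biased} use three textbook facts.
\begin{itemize}
\item A martingale that is bounded in $L^2$ converges almost surely.
\item The area formula~\cite[Section~3.3]{eg}: if $\Phi:\R^n\to\R^n$ is $\mathcal C^1$ and $E$ is Borel, then $\int_E|\det J_\Phi|=\int_{\R^n}\#(E\cap\Phi^{-1}(y))\,dy$.
\item B\'ezout's inequality~\cite[Section~11.5]{bcr}: if the components of $\Phi$ are polynomials of degrees at most $m_1,\dots,m_n$, then each $y$ has at most $m_1\cdots m_n$ preimages at which $\det J_\Phi\ne0$.
\end{itemize}
For such a polynomial map and a compact set $E$, the area formula on $E$ and on $E\cap\{\det J_\Phi\neq0\}$ gives
\begin{equation}\label{eq:area}
|\Phi(E)|\le\int_E|\det J_\Phi|\le m_1\cdots m_n\,|\Phi(E)|.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

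For $x\in\K$ we have $\|U(x,G)\|^2\le C+C\|J_G(x)\|^2(1+\|G(x)\|)^m$, for some $C$ and $m$. By Assumption~\ref{a2} and H\"older's inequality with exponents $1+\epsilon/2$ and $1+2/\epsilon$, the function $\E\|U(x,G)\|^2$ is bounded on $\K$. Hence so is $h$.

Let $u_k=\mathbf 1_{\{x_k\in\K\}}U(x_k,G_k)$. Its conditional mean given $G_0,\dots,G_{k-1}$ is $\bar u_k=\mathbf 1_{\{x_k\in\K\}}h(x_k)$. Since $\E\sum_k\delta_k^2\|u_k\|^2<\infty$, both series
\[
\sum_k\delta_k^2\|u_k\|^2,\qquad\sum_k\delta_k\ip{\nabla\varphi(x_k)}{\bar u_k-u_k}
\]
converge almost surely, the second as an $L^2$-bounded martingale. On $\Lambda_\K$, Taylor's formula on the convex hull of $\K$ shows that the increments of~\eqref{eq:chain} are $\delta_k\ip{\nabla\varphi(x_k)}{\bar u_k-u_k}+O(\delta_k^2\|u_k\|^2)$. Their series therefore converges.\qed

\subsection{Proof of Lemma~\ref{lem:level}}\label{app:level}

We first subtract the noise, as is usual in stochastic approximation. By Lemma~\ref{lem:chain} for the $d$ coordinate functions, $x_n+\sum_{k<n}\delta_kh(x_k)$ has a limit $\ell$ almost surely on $\Lambda_\K$. Fix such a trajectory; the rest of the proof is deterministic. The points $y_n=\ell-\sum_{k<n}\delta_kh(x_k)$ satisfy $y_n-x_n\to0$ and $y_{n+1}=y_n-\delta_nh(x_n)$.

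Put $t_k=H(y_k)$. Then $t_k-H(x_k)\to0$ and $t_{k+1}-t_k\to0$, so $t$ is a cluster value of $(t_k)$. Let $w=\ip{\nabla H}{\nabla F}-\eta\|\nabla H\|$. The mean value theorem and the definition of $\eta$ give
\[
\frac{t_k-t_{k+1}}{\delta_k}=\ip{\nabla H(x_k)}{h(x_k)}+o(1)\ge w(x_k)+o(1).
\]
Suppose that no $z\in\Omega$ satisfies~\eqref{eq:level}. Then there is $\varepsilon>0$ such that, for all large $k$,
\[
|t_k-t|\le2\varepsilon\quad\Longrightarrow\quad t_{k+1}\le t_k-\varepsilon\delta_k .
\]
Otherwise, along a subsequence we would have $t_k\to t$ and $\limsup w(x_k)\le0$, and any cluster point of these $x_k$ would satisfy~\eqref{eq:level}.

Consider only indices so large that this implication holds and $|t_{k+1}-t_k|\le\varepsilon$. The sequence $(t_k)$ enters the band $[t-2\varepsilon,t+2\varepsilon]$. As $\sum_k\delta_k=\infty$, it then falls below $t-\varepsilon$. It stays below $t-\varepsilon$ from then on, because it decreases inside the band and gains at most $\varepsilon$ in a step taken from below the band. So $t$ is not a cluster value, a contradiction.\qed

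\subsection{Proof of Lemma~\ref{lem:sard}}\label{app:sard}

\emph{Polynomials.} Let $\mathbb B$ be the closed unit ball of $\R^d$. For a polynomial $P$ of degree at most $m$, where $m\ge1$, consider the compact set
\[
T_P=\{P(x)+s:\ x\in\mathbb B,\ \|\nabla P(x)\|\le1,\ |s|\le1\}.
\]
We claim that, whatever the coefficients of $P$,
\begin{equation}\label{eq:poly}
|T_P|\le32(d+1)(2m)^d.
\end{equation}
Given $(a,t)\in\mathbb B\times T_P$, let $x\in\R^d$ minimize the coercive function
\[
\|x-a\|^2+\|\nabla P(x)\|^2+(t-P(x))^2,
\]
and put $s=t-P(x)$. The minimum is at most $4+1+1$, so $\|x\|$, $\|\nabla P(x)\|$ and $|s|$ are at most $4$. The first-order condition reads
\[
a=\Psi(x,s):=x+\nabla^2P(x)\nabla P(x)-s\nabla P(x),
\]
and the $d$ components of $\Psi$ have degree at most $2m$. Write $z=(x,s)\in\R^{d+1}$ and $\tau(z)=P(x)+s$. We have shown that the image under $(\Psi,\tau)$ of the compact set
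\[
E=\{z:\ \|x\|\le4,\ |s|\le4,\ \|\nabla P(x)\|\le4,\ \Psi(z)\in\mathbb B\}
\]
contains $\mathbb B\times T_P$. By linearity of the determinant in its last row,
\[
\det J_{(\Psi,\tau)}=\sum_{i=1}^{d+1}\partial_i\tau\,\det J_{(\Psi,z_i)}.
\]
On $E$ we have $|\partial_i\tau|\le4$, and $(\Psi,z_i)$ takes its values in $\mathbb B\times[-4,4]$. The two halves of~\eqref{eq:area} now give~\eqref{eq:poly}:
\[
|\mathbb B|\,|T_P|\le\int_E|\det J_{(\Psi,\tau)}|\le4\sum_{i=1}^{d+1}\int_E|\det J_{(\Psi,z_i)}|\le4(d+1)(2m)^d\cdot8|\mathbb B|.
\]

\emph{Smooth functions.} The sets $V_\varepsilon$ are compact, increase with $\varepsilon$ and lie in $F(\K)$, so it is enough to treat $0<\varepsilon\le1$. Choose an integer $m\ge1$ with $(d-1)/m\le1-q$, and put $\rho=\varepsilon^{1/m}$. Cover $\K$ by $O(\rho^{-d})$ balls $c+\rho\mathbb B$ with $c\in\K$. On such a ball, the Taylor polynomial $Q$ of $F$ of order $m$ at $c$ satisfies
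\[
|F-Q|\le C\rho^{m+1}=C\rho\varepsilon,\qquad\|\nabla F-\nabla Q\|\le C\rho^m=C\varepsilon,
\]
where $C$ depends only on $F$, $\K$ and $m$. Set $\kappa=(C+1)\rho\varepsilon$ and $P(u)=Q(c+\rho u)/\kappa$. If $x=c+\rho u$ lies in the ball and $\|\nabla F(x)\|\le\varepsilon$, then $\|\nabla P(u)\|\le1$ and $|F(x)/\kappa-P(u)|\le1$. Thus $F(x)\in\kappa T_P$. Summing~\eqref{eq:poly} over the balls,
\[
|V_\varepsilon|=O(\rho^{-d}\kappa)=O\bigl(\varepsilon^{1-(d-1)/m}\bigr)=O(\varepsilon^q).
\]
This proves the lemma.\qed

\subsection{Smoothness for affine transformations}\label{app:smooth}

This check is not used in the proofs above. If $G$ is affine, Assumption~\ref{a2}(b) gives finite moments of all orders for its coefficients. So $r^\pi_\sigma$ can be differentiated under the expectation to any order, provided $\log p_\sigma$ and all its derivatives have polynomial growth. To see that they do, let $X\sim p$ and $R=\|x-X\|$. For each multi-index $\nu$,
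\[
p_\sigma(x)\ge c\,e^{-\|x\|^2/\sigma^2},\qquad|\partial^\nu p_\sigma(x)|\le C_\nu\,\E\bigl[(1+R)^{|\nu|}e^{-R^2/(2\sigma^2)}\bigr],
\]
with $c>0$. In particular $\log p_\sigma(x)=O(1+\|x\|^2)$. The part of the expectation where $R\le2\|x\|$ is $O((1+\|x\|)^{|\nu|}p_\sigma(x))$, and the remaining part is $O(e^{-\|x\|^2/\sigma^2})$. Hence the quotients $\partial^\nu p_\sigma/p_\sigma$ have polynomial growth, and every derivative of $\log p_\sigma$ is a polynomial in these quotients.

\end{document}
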